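# A Rank-Dependent Necessary and Sufficient Condition for Partial Identifiability from Window Excitation Bounds under Noise and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time linear regression with martingale noise of bounded intensity, whose regressor may be rank deficient and generated by feedback. On each of a fixed sequence of windows, the excitation of one parameter is at least $\alpha_k$ and the Gram matrix is at most $\beta_kI$. The other regressor components span at most $r$ dimensions. For arbitrary sequences $0\le\alpha_k\le\beta_k$, we prove that the parameter can be estimated consistently on this class if and only if an explicit index, the depth of $(\alpha,\beta)$, exceeds $r$. Every finite depth occurs, so the answer depends on the rank. One finite-dimensional law, which needs only the windows and $\beta_k$, attains the criterion. For nondecreasing $\beta_k$ and $r\ge1$, the criterion no longer depends on $r$ and is also exact for the whole parameter vector. A weakly excited window then counts as $\sqrt{\alpha_k}$, rather than $\alpha_k$, against $\log\beta_k$.

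## 1. Introduction

Much recent work in identification asks how little excitation an estimator needs. Dynamic regressor extension and mixing (DREM) [1, 2] turns a vector regression into scalar ones. It replaces persistent excitation by the requirement that a determinant is not square integrable.

That determinant vanishes when the regressor components are linearly dependent. Glushchenko and Lastochkin [3] therefore regularized the eigenvalues of the extended regressor. They observed that an individual parameter remains identifiable when the corresponding row of a nullspace basis is zero. Their convergence result for such a parameter assumes exact measurements and a constant nullspace. Persistent excitation on a fixed subspace is also treated in [4].

Linear dependence often arises from feedback, and adaptive control is the first application that [3] proposes for further study. In closed loop the nullspace moves and is correlated with past noise. Some of the observed excitation can then be useless. This raises the question behind [3] in a harder form: which excitation conditions really determine a given parameter?

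Two lines of work bear on this question.

The first concerns least squares. In discrete time, Lai and Wei [5] proved consistency when the smallest eigenvalue of the accumulated Gram matrix diverges faster than the logarithm of the largest. They showed by example that the logarithm cannot be removed for least squares. Particular closed loops are analyzed in [6, 7], and weighted least squares is studied in [8].

The second concerns inference from adaptively collected data. Online debiasing [9, 10] corrects least squares with predictable weights. A logarithmic loss in accuracy is unavoidable for every estimator [10], even for one coordinate, unless the adaptivity is restricted [11].

Neither line gives a necessary and sufficient condition in terms of window-by-window excitation, which is the form used in adaptive control. This paper gives one, for continuous-time regressions with martingale noise and arbitrary prescribed window bounds. Its main features are as follows.

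- Each dimension spanned by the other regressor components lets a feedback neutralize one *thin* set of windows. A parameter is identifiable exactly when these sets cannot cover all windows, apart from a finite total excitation (Theorem 3).
- One recursive law attains the criterion without knowing the excitation levels, the rank, the noise intensity or a bound on the parameters (Theorem 1).
- For bounded regressors, the non-integrability conditions of [1, 3] remain sufficient under noise and feedback, with no restriction on the motion of the nullspace (Corollary 2). Least squares can fail under those conditions (Section 4.3).

Several ideas are borrowed. Eigenvalue thresholding and partial identifiability come from [3]. Weights with a finite total noise contribution come from [8]. Instruments produced by a gradient recursion appear in [9], and the energy identities are of the type used in [12]. The impossibility proof builds on the example of [5] and on Bayesian embedding [13], and it is related to the lower bound of [10].

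### Notation

Throughout, $n\ge2$ and $p=n-1$. The coordinate vectors are $e_j$, eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the semidefinite order.

Fix deterministic times $0=t_0<t_1<\cdots\to\infty$. For a regressor $\varphi(t)\in\mathbb R^n$, put
$$
I_k=[t_{k-1},t_k),\qquad \Phi_k=\int_{I_k}\varphi\varphi^{\rm T}dt .
$$
The parameter of interest is $\theta_1$. We write $\varphi=(a,\psi)$ and $\theta=(\theta_1,\eta)$, and call $\psi,\eta\in\mathbb R^p$ the nuisance regressor and the nuisance parameter.

**Definition 1.** For $\Phi\succeq0$, let $s(\Phi)=\min\{x^{\rm T}\Phi x:x_1=1\}$. The *partial excitation* on window $k$ and the *nuisance rank* are
$$
s_k=s(\Phi_k)=\min_{b\in\mathbb R^p}\int_{I_k}(a-\psi^{\rm T}b)^2dt,\qquad
r_\psi=\sup_t\operatorname{rank}\int_0^t\psi\psi^{\rm T}d\tau .
\tag{1.1}
$$

Thus $s_k\ge\alpha$ means $\Phi_k\succeq\alpha e_1e_1^{\rm T}$. Also, $s(\Phi)>0$ exactly when every null vector of $\Phi$ has first entry zero. This is the zero-row test of [3].

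**Definition 2.** Let $\alpha=(\alpha_k)$ and $\beta=(\beta_k)$ be nonnegative sequences. A set $D\subset\mathbb N$ is *thin* if, for some $C<\infty$,
$$
\sum_{j\in D,\ j\le k}\bigl(\sqrt{\alpha_j}+\alpha_j\bigr)\le C\log(e+\beta_k)\qquad\text{for all }k\in D.
\tag{1.2}
$$
The *depth* $\operatorname{dep}(\alpha,\beta)$ is the least $L\ge0$ for which
$$
\mathbb N=D_0\cup D_1\cup\dots\cup D_L,\qquad \sum_{k\in D_0}\alpha_k<\infty,\qquad D_1,\dots,D_L\text{ are thin}.
$$
It is $\infty$ if no such $L$ exists.

Subsets of thin sets are thin. Increasing the $\alpha_k$ cannot decrease the depth.

## 2. Problem statement

The signals $\varphi$ and $Z$ are measured and satisfy
$$
dZ=\varphi^{\rm T}\theta\,dt+dM,\qquad Z(0)=0,
\tag{2.1}
$$
where $\theta\in\mathbb R^n$ is constant and unknown.

**Assumption 1.** With respect to some filtration, $\varphi$ is progressively measurable and locally square integrable. With respect to the same filtration, $M$ is a continuous local martingale with $M(0)=0$ and $d\langle M\rangle\le\sigma^2dt$ for some constant $\sigma$.

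This allows any causal dependence of the regressor on the noise. Given $0\le\alpha_k\le\beta_k$ and $0\le r\le p$, define two classes of pairs $(\varphi,M)$ that satisfy Assumption 1:
$$
\begin{aligned}
\mathcal R_r:&\quad \alpha_ke_1e_1^{\rm T}\preceq\Phi_k\preceq\beta_kI\ \text{ for all }k,\ \text{ and }r_\psi\le r,\quad\text{a.s.};\\
\mathcal R_{\rm full}:&\quad \alpha_kI\preceq\Phi_k\preceq\beta_kI\ \text{ for all }k,\quad\text{a.s.}
\end{aligned}
\tag{2.2}
$$

An *estimator* is any nonanticipating functional of $(\varphi,Z)$. It may depend on the class. A parameter is *identifiable* on a class if one estimator converges to it almost surely, for every $\theta$ and every member of the class. The goal is to decide when $\theta_1$ is identifiable on $\mathcal R_r$, and to construct the estimator.

### 2.1. Conditions for noise-free laws

The Kreisselmeier extension of the regressor is
$$
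\dot\Phi=-\gamma\Phi+\varphi\varphi^{\rm T},\qquad \Phi(0)=0,\qquad\gamma>0 .
\tag{2.3}
$$
For $M=0$, DREM converges when $\det\Phi\notin L_2$. The regularized law [3, Corollary 6] identifies $\theta_1$ when three conditions hold for a bounded regressor:

1. the nullspace of $\Phi$ is constant;
2. this nullspace passes the zero-row test;
3. the product of the nonzero eigenvalues of $\Phi$ is not in $L_2$.

These conditions are local in time and require no rate of divergence.

### 2.2. Conditions for least squares

Inserting the bounds that define $\mathcal R_{\rm full}$ into the condition of [5] gives
$$
\log\Bigl(e+\sum_{j\le k}\beta_j\Bigr)=o\Bigl(\sum_{j\le k}\alpha_j\Bigr).
\tag{2.4}
$$
This allows feedback. However, it requires a rate of divergence, and it ignores how the energy is distributed among the windows.

## 3. Main result

### 3.1. Mixing with two gains

Let $0\le\rho(t)\le\mu(t)\le1$ be progressively measurable gains. Consider the filter
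$$
\begin{aligned}
\dot\Sigma&=\rho\,\psi\psi^{\rm T},\\
\dot u&=\mu\,\Sigma^{-1}\psi\,w,& w&=a-\psi^{\rm T}u,\\
\dot v&=\rho\,\Sigma^{-1}\psi\,\varepsilon,& \varepsilon&=a-\psi^{\rm T}v,\\
d\hat\eta&=\rho\,\Sigma^{-1}\psi\,(dZ-\psi^{\rm T}\hat\eta\,dt),\\
dY&=\mu w\,(dZ-\psi^{\rm T}\hat\eta\,dt),& \dot\Delta&=\mu w\varepsilon .
\end{aligned}
\tag{3.1}
$$
Here $\Sigma(0)=I_p$, and all other states start at zero.

The filter removes the nuisance regressor from $a$ and from $Z$ with the slow gain $\rho$. It uses the faster residual $w$ as an instrument. The result is a scalar regression $Y\approx\Delta\theta_1$. Its quality is measured by
$$
h=\psi^{\rm T}\Sigma^{-1}\psi,\quad H=\int_0^t\mu w^2d\tau,\quad J=\int_0^t\rho^2h\,d\tau,\quad
\mathcal E=\frac{J+\log\log(e^e+H)}{H}.
\tag{3.2}
$$

**Proposition 1.** *Under Assumption 1, $2\Delta\ge H$. Moreover, there is an almost surely finite $K$ such that*
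$$
|Y(t)/\Delta(t)-\theta_1|^2\le K\,\mathcal E(t)\qquad\text{whenever }H(t)\ge2 .
$$

Thus $H$ is the information collected, and $J$ is the price paid for estimating $\eta$ from noisy data. The next statement relates $H$ to the excitation.

**Proposition 2.** *Suppose that on $I_k$ the function $\kappa=1/\mu$ is absolutely continuous, bounded and nondecreasing, and that $\dot\kappa+\kappa\rho h\ge h$. Then*
$$
H(t_k)-H(t_{k-1})\ge s_k/\kappa(t_k-).
$$

Both propositions are proved in the Appendix.

### 3.2. Selection of the gains by rank

**Assumption 2.** Numbers $\beta_k\ge0$ are known such that $\int_{I_k}\psi\psi^{\rm T}dt\preceq\beta_kI$ almost surely.

We run $n$ copies of (3.1), marked by a subscript $q=0,\dots,p$. Put $B_k=2+2p\beta_k$. On $I_k$, copy $q$ has the gate
$$
\chi_q=\max\Bigl\{0,\ 1-\frac{2|\psi|^2}{B_kh_q}\Bigr\},\qquad \chi_q=0\ \text{ if }\psi=0 .
\tag{3.3}
$$
The gate is closed when $\psi$ lies in directions that are already known well. The *level* of window $k$ is a thresholded rank:
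$$
l_k=1+\#\{j:\lambda_j(\Sigma_0(t_{k-1}))\ge B_k\}\in\{1,\dots,n\}.
\tag{3.4}
$$

**Copy $0$.** This copy keeps budgets $c_1,\dots,c_n$, all initially equal to $1/4$. On $I_k$, only the budget with index $l=l_k$ changes:
$$
\rho_0=c_l\chi_0,\qquad \dot c_l=-c_l^2\chi_0h_0,\qquad \frac1{\mu_0}=1+\int_{t_{k-1}}^th_0\,d\tau .
\tag{3.5}
$$
At time $t_k$, that budget is increased by
$$
\zeta_k=\frac1{4+H_0(t_{k-1})}-\frac1{4+H_0(t_k)} .
\tag{3.6}
$$

**Copies $q\ge1$.** If $l_k<q$, copy $q$ uses the gains $\rho_0,\mu_0$ on $I_k$. If $l_k\ge q$, it uses
$$
\frac1{\mu_q}=1+\int_{t_{k-1}}^t(1-\chi_q)h_q\,d\tau,\qquad \rho_q=\max\{\rho_0,\ \chi_q\mu_q\}.
\tag{3.7}
$$

**Output.** Among the pairs $(q,k)$ with $t_k\le t$ and $H_q(t_k)\ge2$, take one with the smallest $\mathcal E_q(t_k)$. Set
$$
\hat\theta_1(t)=Y_q(t_k)/\Delta_q(t_k),
\tag{3.8}
$$
and set $\hat\theta_1(t)=0$ if there is no such pair. Only the current record has to be stored, so the law has $O(n^3)$ states.

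**Theorem 1.** *Under Assumptions 1 and 2, the law (3.1)–(3.8) is well defined. Outside a null set, $\hat\theta_1(t)\to\theta_1$ on every path for which*
$$
\operatorname{dep}\bigl((s_k),(\beta_k)\bigr)>r_\psi .
$$

The proof is in the Appendix. Copy $0$ accounts for the terms $\sqrt{\alpha_j}$ in (1.2), and the other copies account for the terms $\alpha_j$.

**Remark 1.** Theorem 1 does not count excitation that appears only when different windows are combined. To retain it, one can add a copy with $\mu=\rho=1$, which is regularized least squares. That copy has $J=\log\det\Sigma$ and $H\ge s\bigl(\int_0^t\varphi\varphi^{\rm T}d\tau\bigr)$. By Proposition 1, the enlarged law also converges under the eigenvalue condition of [5].

### 3.3. Feedback that hides a parameter

A feedback can make $a$ proportional to the running estimate of one nuisance parameter. That estimate fluctuates, so the regressor looks exciting. Yet this excitation need not reveal $\theta_1$.

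Raising the log-precision of the estimate by $\delta$ produces excitation of order $\min\{\delta^2,\delta\}$. A window of energy $\beta$ can sustain the process while the precision stays below about $\beta$. One nuisance parameter can therefore supply one thin set of windows.

**Theorem 2.** *Let $0\le\alpha_k\le\beta_k$, $0\le r\le p$ and $\operatorname{dep}(\alpha,\beta)\le r$. Let $M$ be a standard Brownian motion. There is a feedback law $\varphi(t)=F(t,Z|_{[0,t]})$, independent of $\theta$, with the following properties.*

1. *For every $\theta$, the resulting pair $(\varphi,M)$ belongs to $\mathcal R_r$.*
2. *No estimator, even one that knows $F$, converges in probability to $\theta_1$ for every $\theta$.*

*If $\operatorname{dep}(\alpha,\beta)\le1$, the same holds with $\mathcal R_{\rm full}$ in place of $\mathcal R_r$.*

The proof is in the Appendix.

### 3.4. Conditions of partial identifiability

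On $\mathcal R_r$, Assumption 2 holds and $s_k\ge\alpha_k$. Theorems 1 and 2 therefore give the criterion.

**Theorem 3.** *For arbitrary sequences $0\le\alpha_k\le\beta_k$ and any $0\le r\le n-1$,*
$$
\theta_1\text{ is identifiable on }\mathcal R_r\quad\Longleftrightarrow\quad \operatorname{dep}(\alpha,\beta)>r .
\tag{3.9}
$$
*Whenever it is identifiable, the law (3.8) identifies it.*

The rank drops out when the upper bounds are monotone.

**Corollary 1.** *Let $0\le\alpha_k\le\beta_k$, let $\beta_k$ be nondecreasing, and let $1\le r\le n-1$. The following are equivalent:*

1. *$\theta_1$ is identifiable on $\mathcal R_r$;*
2. *the whole vector $\theta$ is identifiable on $\mathcal R_{\rm full}$;*
3. *no thin set $D$ satisfies $\sum_{k\notin D}\alpha_k<\infty$.*

*If $\beta_k$ is also bounded, they are equivalent to $\sum_k\alpha_k=\infty$.*

The next statement connects the law with the conditions of Section 2.1.

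**Corollary 2.** *Let Assumptions 1 and 2 hold with $\sup_k\beta_k<\infty$.*

(a) *Put $S_k=s_1+\dots+s_k$. Almost surely on $\{S_k\to\infty\}$,*
$$
|\hat\theta_1(t_k)-\theta_1|^2=O\bigl(S_k^{-1}\log\log S_k\bigr).
$$

(b) *Let $\varphi$ be bounded, and let $\Phi$ solve (2.3). Then $\hat\theta_1\to\theta_1$ almost surely on the event $\bigl\{\int_0^\infty s(\Phi(t))\,dt=\infty\bigr\}$.*

Both corollaries are proved in the Appendix.

**Remark 2.** Suppose that $\Phi$ is bounded and passes the zero-row test. Then $s(\Phi)$ is at least the smallest nonzero eigenvalue of $\Phi$, and hence at least a constant times the product of the nonzero eigenvalues. A bounded function outside $L_2$ is also outside $L_1$. Both conditions of Section 2.1 therefore imply the one in Corollary 2(b), which puts no restriction on changes of rank or nullspace.

## 4. Examples

### 4.1. Decaying excitation and growing energy

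Let $\alpha_k=k^{-\nu}$ with $0\le\nu\le1$, and let $\beta_k\ge1$ be nondecreasing. The conditions of Corollary 1 hold exactly when
$$
\liminf_{k\to\infty}\frac{\log(e+\beta_k)}{k^{1-\nu/2}}=0 .
\tag{4.1}
$$

Indeed, if (4.1) fails, then $\mathbb N$ is thin. Conversely, let $D$ be thin with $\sum_{k\notin D}\alpha_k<\infty$. Then $D$ omits only $o(k)$ integers from $(k/2,k]$. Hence (1.2) and monotonicity give $k^{1-\nu/2}=O(\log(e+\beta_k))$.

By comparison, (2.4) requires $\log\beta_k=o(k^{1-\nu})$ for $\nu<1$, and it never holds for $\nu=1$. For $\alpha_k=1/k$, the true threshold allows energies as large as $\exp(o(\sqrt k))$.

### 4.2. Every finite depth occurs

Depth zero means $\sum\alpha_k<\infty$. Now fix $L\ge1$, and let $i(k)$ be the largest $i\le L$ such that $k$ is a perfect $i$-th power. Put
$$
\alpha_k=1,\qquad \beta_k=\exp\bigl(k^{1/i(k)}\bigr).
\tag{4.2}
$$
The set $E_i=\{k:i(k)=i\}$ has at most $k^{1/i}$ elements up to $k$, so it is thin. The depth is therefore at most $L$.

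Suppose that $L-1$ thin sets cover all but finitely many integers. For large $N$, the range $(2^{i-1}N,2^iN]$ contains on the order of $N^{1/i}$ elements of $E_i$. One of the thin sets contains a fixed fraction of them. By the pigeonhole principle, the same set does so for two indices $i<i'$.

At one of its elements of $E_{i'}$ in the later range, the left side of (1.2) is at least of order $N^{1/i}$. The right side is $O(N^{1/i'})$. This is impossible for large $N$, so the depth is exactly $L$.

Under (4.2), $\theta_1$ is excited at level one on every window. It is identifiable with nuisance rank $L-1$, but not with nuisance rank $L$.

### 4.3. Least squares fails under the DREM condition

This example modifies the one in [5]. Take $n=2$, $\theta=0$, $t_k=k$ and standard Brownian noise. Put
$$
\psi=1,\qquad a=-m+g,\qquad m(t)=\int_0^t\frac{dZ}{1+\tau}.
$$
Here $g(t)=\sin2\pi t$ on the windows with $k=2^{2^j}$, and $g=0$ elsewhere.

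The martingale $m$ converges. Hence $\varphi$ is almost surely bounded, and $s_k=\det\Phi_k\to1/2$ along these windows. It follows that $\det\Phi\notin L_2$, and that (3.8) converges to $\theta_1=0$ by Corollary 2(a).

Now take $\mu=\rho=1$ in (3.1). This is least squares with a unit penalty on $\eta$. Integration by parts gives
$$
\hat\eta=\frac{Z}{1+t},\qquad w=\varepsilon=-\hat\eta+\tilde g,\qquad \tilde g=g-\frac1{1+t}\int_0^tg\,d\tau .
$$
We have $\int_0^t\tilde g^2d\tau=O(\log\log t)$. The ergodic theorem for the Ornstein–Uhlenbeck process $e^{-x/2}Z(e^x)$ gives $\int_0^t\hat\eta^2d\tau\sim\log t$. Therefore
$$
\Delta=\int_0^t w^2d\tau\sim\log t,\qquad Y=\int_0^t w\,dZ-\int_0^t w\hat\eta\,d\tau\sim\log t .
$$
So least squares converges almost surely to the wrong value $1$.

## 5. Conclusion

For a continuous-time regression with martingale noise and arbitrary feedback, we have determined which window bounds make a given parameter identifiable. Their depth must exceed the permitted nuisance rank. One finite-dimensional law succeeds in all such cases, and in every other case one known feedback defeats all estimators.

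Three questions are not settled here:

- the exact criterion on $\mathcal R_{\rm full}$ when $\beta_k$ is not monotone (we prove only that depth at least $n$ suffices and that depth at most one does not);
- attaining the criterion without advance knowledge of $\beta_k$;
- the corresponding criterion in discrete time.

## Appendix

We use Itô's formula, Girsanov's theorem and the martingale maximal inequalities [14]. We also use two consequences of the Dambis–Dubins–Schwarz theorem and the law of the iterated logarithm [14]. For a continuous local martingale $N$ with $N(0)=0$ and any $\epsilon>0$, almost surely
$$
\sup_t\bigl(|N|-\epsilon\langle N\rangle\bigr)<\infty,\qquad
\sup_t\frac{N^2}{(1+\langle N\rangle)\log\log(e^e+\langle N\rangle)}<\infty .
\tag{A.1}
$$

### Proof of Proposition 1

Put $x=u-v$, so that $\psi^{\rm T}x=\varepsilon-w$. By (3.1),
$$
\frac d{dt}x^{\rm T}\Sigma x=\rho(\varepsilon-w)^2+2(\varepsilon-w)(\mu w-\rho\varepsilon)
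=2\mu w\varepsilon-\rho\varepsilon^2-(2\mu-\rho)w^2 .
$$
Hence
$$
2\Delta=x^{\rm T}\Sigma x+\int_0^t\rho\varepsilon^2d\tau+\int_0^t(2\mu-\rho)w^2d\tau\ \ge H .
\tag{A.2}
$$

Put $y=\eta-\hat\eta+v\theta_1$ and $f=\psi^{\rm T}y$. Then
$$
dZ-\psi^{\rm T}\hat\eta\,dt=(\varepsilon\theta_1+f)\,dt+dM,\qquad d(\Sigma y)=-\rho\psi\,dM .
$$
It follows that
$$
\begin{aligned}
d(Y-\Delta\theta_1)&=\mu w\,(f\,dt+dM),\\
d(x^{\rm T}\Sigma y)&=(\mu w-\rho\varepsilon)f\,dt-\rho(\varepsilon-w)\,dM .
\end{aligned}
$$
Subtracting and integrating gives
$$
Y-\Delta\theta_1=x^{\rm T}\Sigma y+\int_0^t\rho\varepsilon f\,d\tau+N,\qquad
N=\int_0^t[(\mu-\rho)w+\rho\varepsilon]\,dM .
\tag{A.3}
$$
By the Cauchy–Schwarz inequality and $\mu\le1$,
$$
[(\mu-\rho)w+\rho\varepsilon]^2\le(\mu-\rho)w^2+\rho\varepsilon^2 .
$$
So (A.2) yields $\langle N\rangle\le2\sigma^2\Delta$.

Let $R=y^{\rm T}\Sigma y+\int_0^t\rho f^2d\tau$. Itô's formula for $(\Sigma y)^{\rm T}\Sigma^{-1}(\Sigma y)$ gives
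$$
R=|\eta|^2-2\int_0^t\rho f\,dM+\int_0^t\rho^2h\,d\langle M\rangle .
$$
The martingale $\int\rho f\,dM$ has bracket at most $\sigma^2R$. The first part of (A.1) therefore gives $R\le2\sigma^2J+O(1)$, uniformly in $t$.

By (A.2), (A.3) and Cauchy–Schwarz, $|Y-\Delta\theta_1|\le\sqrt{2\Delta R}+|N|$. The second part of (A.1) now gives, for $\Delta\ge1$ and an almost surely finite $K'$,
$$
|Y/\Delta-\theta_1|^2\le K'\,\frac{J+\log\log(e^e+\Delta)}{\Delta}.
$$
For fixed $J$, the right side decreases in $\Delta$. Since $\Delta\ge H/2$, the claim follows. ∎

### Proof of Proposition 2

Put $\Gamma=\kappa\Sigma$. Since $\psi\psi^{\rm T}\preceq h\Sigma$, the hypotheses give
$$
\dot\Gamma=\dot\kappa\Sigma+\kappa\rho\psi\psi^{\rm T}\succeq\psi\psi^{\rm T}.
$$
Let $b=u(t_k)$ and $g=a-\psi^{\rm T}b$. Then $\psi^{\rm T}(u-b)=g-w$ and $\Gamma\dot u=\psi w$. Hence
$$
\frac d{dt}(u-b)^{\rm T}\Gamma(u-b)\ge(g-w)^2+2w(g-w)=g^2-w^2 .
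$$
The quadratic form is nonnegative at $t_{k-1}$ and vanishes at $t_k$. Thus $\int_{I_k}w^2\ge\int_{I_k}g^2\ge s_k$. Finally, $\mu\ge1/\kappa(t_k-)$ on $I_k$. ∎

### Proof of Theorem 1

**Step 1. The gains are admissible.** On each window, the equations for the matrices, budgets and gains have right sides that are bounded by a multiple of $|\psi|^2$. They are locally Lipschitz in the state, with constants proportional to $|\psi|^2$. They therefore have a unique adapted solution. The remaining equations in (3.1) are linear.

By (3.3) and Assumption 2, every copy satisfies, on $I_k$,
$$
\int_{I_k}(1-\chi_q)h_q\,dt\le\frac{2p\beta_k}{B_k}\le1,\qquad
\chi_q>0\ \Rightarrow\ \frac{|\psi|^2}{B_k}\le\frac{h_q}2 .
\tag{A.4}
$$

The increments (3.6) sum to at most $1/4$, so every budget lies in $(0,1/2]$. On $I_k$, with $l=l_k$,
$$
\frac1{c_l(t)}=\frac1{c_l(t_{k-1})}+\int_{t_{k-1}}^t\chi_0h_0\,d\tau\ \ge\ 1+\int_{t_{k-1}}^th_0\,d\tau=\frac1{\mu_0}.
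$$
Thus $\rho_0\le\mu_0\le1$. Also $\rho_0^2h_0\le-\dot c_l$, which gives
$$
J_0(t)\le(n+1)/4\qquad\text{for all }t.
\tag{A.5}
$$

In (3.7), we have $1/2\le\mu_q\le1$ by (A.4), and $\rho_0\le1/2$. Hence $\rho_0\le\rho_q\le\mu_q$. So Proposition 1 applies to every copy. Moreover,
$$
\Sigma_q\succeq\Sigma_0,\qquad h_q\le h_0,\qquad \chi_q\le\chi_0 .
\tag{A.6}
$$

Put $\ell_k=\int_{I_k}\chi_0h_0\,dt$ and $\delta_k=\int_{I_k}\rho_0h_0\,dt$. The gains (3.5) and (3.7) satisfy the hypotheses of Proposition 2. Together with (A.4), this gives
$$
H_0(t_k)-H_0(t_{k-1})\ge\frac{s_k}{2+\ell_k},\qquad
H_q(t_k)-H_q(t_{k-1})\ge\frac{s_k}2\quad(1\le q\le l_k).
\tag{A.7}
$$
If $c=c_{l_k}(t_{k-1})$, then (3.5) also gives
$$
c_{l_k}(t_k-)=ce^{-\delta_k},\qquad c\,\ell_k=e^{\delta_k}-1 .
\tag{A.8}
$$

**Step 2. A window of level $l$ is paid for by the eigenvalues with index at least $l$.** Define
$$
\Lambda_l(\Sigma)=\sum_{j=l}^p\log\lambda_j(\Sigma),\qquad \Lambda_n=0 .
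$$
Along every copy, this quantity starts at zero and is nondecreasing. Write $[\,\cdot\,]_k$ for the increment over $I_k$.

Let $l\le l_k$. By (3.4) and (A.6), the first $l-1$ eigenvalues of $\Sigma_q$ are at least $B_k$ on $I_k$. All eigenvalues are nondecreasing, and their increments sum to $\int_{I_k}\rho_q|\psi|^2dt$. Consequently,
$$
\int_{I_k}\rho_qh_q\,dt=[\log\det\Sigma_q]_k\le[\Lambda_l(\Sigma_q)]_k+\frac1{B_k}\int_{I_k}\rho_q|\psi|^2dt .
\tag{A.9}
$$
For $q=0$, the last term is at most $\delta_k/2$ by (A.4). Therefore
$$
\delta_k\le2[\Lambda_l(\Sigma_0)]_k\qquad(l\le l_k).
\tag{A.10}
$$

If $l_k=l\le p$, then $\lambda_l(\Sigma_0(t_k))\le B_k+\beta_k\le2B_k$. Hence
$$
\Lambda_l(\Sigma_0(t_k))\le p\log(2B_k)\qquad(l_k=l).
\tag{A.11}
$$

Finally, $\Sigma_0-I$ has rank at most $r_\psi$, so $\Lambda_l(\Sigma_0)\equiv0$ for $l>r_\psi$. By (A.8) and (A.10),
$$
l_k>r_\psi\ \Rightarrow\ \ell_k=0 .
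\tag{A.12}
$$

**Step 3. The price paid by copy $q\ge1$.** Fix $k$ with $l_k=q$, and put $\Lambda=\Lambda_q(\Sigma_0(t_k))$.

Consider a window $j\le k$ with $l_j\ge q$. At each instant, $\rho_q$ equals either $\rho_0$ or $\chi_q\mu_q$. In both cases, (A.4) gives
$$
\rho_q|\psi|^2/B_j\le\tfrac12(\rho_0h_0+\rho_qh_q).
$$
By (A.9) and (A.10),
$$
\int_{I_j}\rho_qh_q\,dt\le2[\Lambda_q(\Sigma_q)]_j+2[\Lambda_q(\Sigma_0)]_j .
$$
On the other windows, $\rho_q^2h_q\le\rho_0^2h_0$. Summing over $j\le k$ and using (A.5), we obtain
$$
J_q(t_k)\le(n+1)/4+2\Lambda_q(\Sigma_q(t_k))+2\Lambda .
\tag{A.13}
$$

By (A.8) and (A.10), every budget $c_l$ with $l\ge q$ stays above $e^{-2\Lambda}/4$ up to time $t_k$. On windows of level at least $q$, (A.6) therefore gives
$$
\rho_q\le\chi_0\le4e^{2\Lambda}\rho_0 .
$$
On the other windows $\rho_q=\rho_0$. Thus $\Sigma_q(t_k)\preceq4e^{2\Lambda}\Sigma_0(t_k)$, and
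$$
\Lambda_q(\Sigma_q(t_k))\le\Lambda+p(\log4+2\Lambda).
$$
Combining this with (A.11) and (A.13) gives a constant $C_n$, depending only on $n$, such that
$$
J_q(t_k)\le C_n\log(e+\beta_k)\qquad(l_k=q).
\tag{A.14}
$$

**Step 4. Failure to converge forces small depth.** Work on a path where Proposition 1 holds for all copies, and suppose that $\hat\theta_1\not\to\theta_1$. Then the values $\mathcal E_q(t_k)$ with $H_q(t_k)\ge2$ are bounded away from zero. By (3.2), there is a path-dependent constant $C$ such that
$$
H_q(t_k)\le C\,(1+J_q(t_k))\qquad\text{for all }q,k .
\tag{A.15}
$$
In particular, $H_0(\infty)<\infty$ by (A.5). Put $A=(4+H_0(\infty))^2$ and
$$
D_0=\{k:\ell_k\le1\},\qquad D_l=\{k\notin D_0:l_k=l\},\quad 1\le l\le r_\psi .
$$
These sets cover $\mathbb N$ by (A.12). By (A.7), $\sum_{k\in D_0}s_k\le3H_0(\infty)$. It remains to show that each $D_l$ is thin for $((s_k),(\beta_k))$.

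First, (A.7), (A.14) and (A.15) with $q=l$ give
$$
\sum_{j\in D_l,\ j\le k}s_j=O(\log(e+\beta_k)),\qquad k\in D_l .
\tag{A.16}
$$

Next, take a window $j$ of level $l$. Let $c$ be its budget at $t_{j-1}$, and let $c'=ce^{-\delta_j}+\zeta_j$ be the budget after the update at $t_j$. Define
$$
G_j=\log(c'/c)+2\delta_j=\delta_j+\log\bigl(1+\zeta_je^{\delta_j}/c\bigr)\ge0 .
$$
If $j\in D_l$, then (3.6) and (A.7) give $\zeta_j\ge s_j/(3A\ell_j)$. Using (A.8) and $1-e^{-\delta}\le\delta$, we get
$$
G_j\ge\delta_j+\log\Bigl(1+\frac{s_j}{3A\delta_j}\Bigr).
$$
Put $x_j=\min\{\sqrt{s_j},1\}$. Either $\delta_j\ge x_j$, or $s_j/\delta_j\ge x_j$. In both cases $G_j\ge x_j/(6A)$.

Now sum $G_j$ over all windows of level $l$ up to $k\in D_l$. The terms $\log(c'/c)$ telescope to at most $\log2$. By (A.10) and (A.11),
$$
\sum_{j\in D_l,\ j\le k}x_j\le6A\bigl(\log2+4p\log(2B_k)\bigr).
\tag{A.17}
$$
Since $\sqrt{s_j}+s_j\le x_j+2s_j$, the bounds (A.16) and (A.17) show that $D_l$ is thin. Hence the depth is at most $r_\psi$. ∎

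### Proof of Theorem 2

**Step 1. A hitting-time bound.** For a standard Brownian motion $W$, define
$$
G(y)=\int_0^ye^{-y'/2}dW(y'),\qquad
R(x)=\min_c\int_0^xe^y(G(y)-c)^2dy,
$$
and let $T(\epsilon)=\inf\{x:R(x)\ge\epsilon\}$. We claim that
$$
\mathbb E\,e^{T(\epsilon)/2}\le\exp\bigl(44(\sqrt\epsilon+\epsilon)\bigr),\qquad\epsilon>0 .
\tag{A.18}
$$

Put $x=\min\{\sqrt\epsilon,1\}$ and $\nu=\max\{1,\epsilon\}$, so that $\epsilon=x^2\nu$. Minimizing separately on consecutive intervals of length $x$ shows that $R(jx)$ is at least a sum of $j$ independent copies of $R(x)$.

Test $G-c$ against the function equal to $-1$ on $[0,x/2]$ and $+1$ on $(x/2,x]$. By Cauchy–Schwarz,
$$
R(x)\ge\frac1x\Bigl(\int_0^x\min\{y,x-y\}\,e^{-y/2}dW(y)\Bigr)^2 .
$$
The Gaussian integral has variance at least $x^3/(12e)$. Hence $R(x)\ge x^2\xi^2/40$ with $\xi$ standard normal.

It follows that $T(\epsilon)\le xN$, where $N$ is the first index at which a sum of independent squared standard normals reaches $40\nu$. Since $\mathbb E e^{-\xi^2}=3^{-1/2}$, we have $\mathbb P(N>j)\le e^{40\nu}3^{-j/2}$. Therefore
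$$
\mathbb E e^{N/2}\le\sum_{j\ge0}e^{(j+1)/2}\,\mathbb P(N>j)\le35e^{40\nu}\le e^{44\nu}.
$$
Jensen's inequality gives $\mathbb E e^{xN/2}\le e^{44\nu x}$, and $\nu x\le\sqrt\epsilon+\epsilon$. This proves (A.18).

**Step 2. The feedback.** Take a disjoint decomposition $D_0,\dots,D_r$ as in Definition 2, with a common constant $C\ge1$. Empty sets are allowed. If $r=0$, use the construction with $r=1$ and $D_1=\emptyset$, which gives $\psi=0$. Set
$$
d=\frac1{352C},\qquad V_*=\frac{4r}{d^2}.
$$

Move to $D_0$ all indices with $\alpha_k=0$, and every set $D_l$ on which $\alpha$ is summable. Along each remaining thin set, $\beta_k\to\infty$ by (1.2). After moving finitely many more indices to $D_0$, we may assume that
$$
\alpha_k\le\beta_k/2,\qquad 16r^2V_*\sqrt{e+\beta_k}<\beta_k/4\qquad(k\notin D_0).
\tag{A.19}
$$

Each window $k\in D_l$, $l\ge1$, begins with a *feedback phase*. During this phase, $b_l(t)$ is the positive constant whose square would integrate to $\beta_k/4$ over the first half of $I_k$. Outside the feedback phases of $D_l$, put $b_l=0$. Define
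$$
V_l=V_*+\int_0^tb_l^2\,d\tau,\qquad m_l=\int_0^t\frac{b_l}{V_l}\,dZ .
$$
During the phase, the regressor is
$$
\varphi=b_l\Bigl(e_{l+1}-\frac{m_l}d\,e_1\Bigr).
\tag{A.20}
$$
The phase stops when $s\bigl(\int_{t_{k-1}}^t\varphi\varphi^{\rm T}d\tau\bigr)$ reaches $2\alpha_k$.

Let $\tau_*$ be the first time at which some $|m_l|$ reaches $d$, or a phase arrives unfinished at the midpoint of its window. At $\tau_*$, all feedback phases stop permanently.

To *probe coordinate $j$* on $I_k$ means the following. On the $j$-th of $n$ equal parts of the second half of $I_k$, the regressor is a constant multiple of $e_j$ with energy $\alpha_k$. We probe coordinate $1$ when $k\in D_0$, and also when the midpoint of $I_k$ is at least $\tau_*$. At all other times, $\varphi=0$.

Every window has either a completed phase or a probe, so $s_k\ge\alpha_k$. A phase contributes a matrix of trace at most $\beta_k/2$, because $|m_l|\le d$. By (A.19) and $\alpha_k\le\beta_k$, it follows that $\Phi_k\preceq\beta_kI$. Also $r_\psi\le r$. The bounds defining $\mathcal R_r$ thus hold on every path.

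For the statement about $\mathcal R_{\rm full}$, take $r=1$. Probe coordinate $2$ whenever coordinate $1$ is probed, and always probe coordinates $3,\dots,n$. A completed phase gives a $2\times2$ Gram matrix $X$ with $X_{11}\le X_{22}$ and $\det X=2\alpha_kX_{22}$. Its smallest eigenvalue is at least $\det X/\operatorname{tr}X\ge\alpha_k$. Hence $\alpha_kI\preceq\Phi_k\preceq\beta_kI$.

The integrals $m_l$ can be defined pathwise by integration by parts. So $\varphi$ is a nonanticipating functional of $Z$, and it is bounded on bounded time intervals. Girsanov's theorem defines the law $P_\theta$ of $Z$ in (2.1) for each $\theta$. The law $P_0$ is Wiener measure.

**Step 3. The feedback survives with probability at least $1/2$.** Under $P_0$, $m_l$ is a martingale with $\langle m_l\rangle\le1/V_*$. Doob's inequality gives
$$
P_0\bigl(\sup_t|m_l|\ge d\bigr)\le\frac1{V_*d^2}=\frac1{4r}.
\tag{A.21}
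$$

In a phase of window $k\in D_l$, use the clock $x=\log(V_l(t)/V_l(t_{k-1}))$. On this clock, $dW=b_lV_l^{-1/2}dZ$ defines a standard Brownian motion, and $dm_l=V_l^{-1/2}dW$. The partial excitation accumulated in the phase is exactly $R(x)/d^2$.

Continue $W$ by an independent Brownian motion after the phase stops. For phases canceled by $\tau_*$, use an independent Brownian motion throughout. This defines independent variables $T_k$ distributed as $T(2d^2\alpha_k)$. A completed phase increases $\log V_l$ by $T_k$.

By (A.18),
$$
\mathbb E e^{T_k/2}\le\exp\bigl(88d(\sqrt{\alpha_k}+\alpha_k)\bigr).
$$
Apply the maximal inequality for nonnegative supermartingales, and then (1.2). With probability at least $1-1/(4r)$, for all $k\in D_l$,
$$
\sum_{j\in D_l,\ j\le k}T_j\le2\log(4r)+176\,dC\log(e+\beta_k).
$$
Since $176\,dC=1/2$, (A.19) shows that on this event
$$
V_*\exp\Bigl(\sum_{j\in D_l,\ j\le k}T_j\Bigr)<\beta_k/4 .
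$$
Each phase has energy $\beta_k/4$ available for $b_l$, so none arrives unfinished at its midpoint. A union bound over $l$, together with (A.21), gives
$$
P_0(\tau_*=\infty)\ge1/2 .
\tag{A.22}
$$

**Step 4. The data cannot separate $\theta_1=0$ from $\theta_1=d$.** For $\eta\in\mathbb R^r$, put $\theta^\eta=(d,\eta,0,\dots,0)$. By (A.20), the drift of $Z$ in the feedback phases is
$$
f^\eta=\sum_l b_l(\eta_l-m_l).
$$
Let $Q_\eta$ be the law with this drift only. Its density with respect to $P_0$ up to time $t$ is
$$
\mathcal L_t^\eta=\exp\Bigl(\int_0^tf^\eta dZ-\tfrac12\int_0^t(f^\eta)^2d\tau\Bigr).
$$

Let $\pi_t$ be the product of the normal densities with means $m_l(t)$ and variances $1/V_l(t)$. At most one $b_l$ is nonzero at a time, so Itô's formula gives
$$
d\log\pi_t(\eta)=f^\eta dZ-\tfrac12(f^\eta)^2dt .
$$
Thus $\mathcal L_t^\eta\,\pi_0(\eta)=\pi_t(\eta)$. Integrating over $\eta$ shows that every event $E$ observed by time $t$ satisfies
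$$
P_0(E)=\int Q_\eta(E)\,\pi_0(\eta)\,d\eta .
\tag{A.23}
$$

Before $\tau_*$, the true drift under $\theta^\eta$ is $f^\eta+g^\eta$. Here $g^\eta$ comes from the probes in the windows of $D_0$. It is deterministic, is supported away from all feedback phases, and satisfies
$$
\int_0^\infty(g^\eta)^2dt\le|\theta^\eta|^2\sum_{k\in D_0}\alpha_k=:C_\eta<\infty .
$$
On $\{\tau_*>t\}$, the density of $P_{\theta^\eta}$ with respect to $Q_\eta$ is
$$
U_t=\exp\Bigl(\int_0^tg^\eta dZ-\tfrac12\int_0^t(g^\eta)^2d\tau\Bigr).
$$
Under $Q_\eta$, the integral $\int_0^tg^\eta dZ$ is a centered Gaussian variable. Hence $\mathbb E_{Q_\eta}U_t^{-1}\le e^{C_\eta}$. By Cauchy–Schwarz, every event $E\subset\{\tau_*>t\}$ observed by time $t$ satisfies
$$
Q_\eta(E)^2\le e^{C_\eta}P_{\theta^\eta}(E).
\tag{A.24}
$$

Suppose that an estimator $\hat\theta_1$ converges in probability to $\theta_1$ for every $\theta$. Put
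$$
E_t=\{\tau_*>t,\ \hat\theta_1(t)<d/2\}.
$$
Then $P_{\theta^\eta}(E_t)\to0$ for every $\eta$. By (A.24), (A.23) and dominated convergence, $P_0(E_t)\to0$. But convergence at $\theta=0$ and (A.22) give $\liminf_tP_0(E_t)\ge1/2$. This is a contradiction. ∎

### Proof of Corollary 1

When $\beta_k$ is nondecreasing, (1.2) extends from $k\in D$ to all $k$. A finite union of thin sets is then thin. So the depth is $0$, $1$ or $\infty$, and condition 3 says that it is $\infty$.

If the depth is infinite, apply Theorem 1 to the first coordinate for condition 1, and to each coordinate in turn for condition 2. If the depth is at most one, Theorem 2 rules out both conditions.

For bounded $\beta_k$, the sequence $\alpha_k$ is summable on every thin set. This gives the last assertion. ∎

### Proof of Corollary 2

Since $h_0\le|\psi|^2$, we have $\mu_0\ge(1+p\sup_k\beta_k)^{-1}=:\mu_*>0$. Proposition 2 gives $H_0(t_k)\ge\mu_*S_k$. Part (a) now follows from (A.5), Proposition 1 and the selection rule (3.8).

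For (b), it suffices to show that $H_0(\infty)=\infty$ on the stated event. Suppose that $H_0(\infty)<\infty$. Then the residual $w$ of copy $0$ is in $L_2$. So is $\dot u$, because $|\dot u|\le|\psi||w|$.

Evaluate the quadratic form $\Phi(t)$ at $(1,-u(t))$. This gives
$$
s(\Phi(t))\le2\int_0^te^{-\gamma(t-\tau)}\Bigl[w^2(\tau)+\|\psi\|_\infty^2\,(t-\tau)\int_\tau^t|\dot u|^2\Bigr]d\tau .
$$
By Fubini's theorem, the right side is integrable in $t$. This contradicts $\int_0^\infty s(\Phi(t))\,dt=\infty$. ∎
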